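\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}

\title{An Elementary Approach to the Convergence Rates of Douglas-Rachford Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seidman, Fazlyab, Preciado and Pappas used matrix inequalities to certify three rates for Douglas-Rachford splitting: $O(1/k)$ for the squared residual of convex problems, $O(1/k)$ for the objective when the first function is smooth, and a linear rate when it is also strongly convex. We derive all three from a classical identity and one two-sided bound, using only the subgradient inequality and the quadratic upper bound for smooth functions. The main simplification is in the objective rate, where three lines replace cocoercivity and a semidefiniteness test. The shorter argument also gives a strictly better constant, the best one that the same Lyapunov function allows. Every rate that the matrix inequalities can certify follows from our explicit bounds.
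\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} subject of this note is the composite problem
\begin{align}\label{eq:prob}
\mathrm{minimize}_{x\in\R^d}\ \{F(x)=f(x)+g(x)\}
\end{align}
for closed, proper, convex functions $f$ and $g$. Given a step size $\alpha>0$ and relaxation parameters $\lambda_k>0$, Douglas-Rachford splitting (DRS) computes
\begin{subequations}\label{eq:drs}
\begin{align}
y_k&=\prox_{\alpha f}(x_k),\\
z_k&=\prox_{\alpha g}(2y_k-x_k),\\
x_{k+1}&=x_k+\lambda_k(z_k-y_k).
\end{align}
\end{subequations}
Our aim is a short proof of the main result of Seidman, Fazlyab, Preciado and Pappas \cite{sfpp}. That result has three cases. In each, a matrix inequality implies a rate for \eqref{eq:drs} \cite[Thms.~1--3]{sfpp}, and in the two sublinear cases explicit feasible parameters are given \cite[Thms.~4, 5]{sfpp}. Their method builds on the quadratic constraints of \cite{lrp,nishihara}.

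Convergence of DRS goes back to \cite{lm,eb}, and He and Yuan \cite{hy} gave a short proof of an $O(1/k)$ residual rate. For smooth and strongly convex $f$, Giselsson and Boyd \cite{gb} found the tight linear rate using conjugate functions and cocoercivity. Other proofs of the underlying contraction are in \cite{srg} and \cite[App.~C]{mah}.

For smooth $f$ without strong convexity, the closest work besides \cite{sfpp} is that of Davis and Yin \cite[Prop.~3.1, Thm.~3.1]{dy}, who bound the best objective value for every step size. A brief argument of the same kind, for $\lambda_k=1$, appears in Liu and Hu \cite[proof of Cor.~7]{lh}. Neither of these estimates reaches the constant of \cite{sfpp} for large steps (Remark~\ref{rem:compare}). Liu and Hu also prove sharp last-iterate bounds, partly settling a conjecture of \cite{az}. Those bounds are better than ours where they apply, but they take longer to prove and restrict both $\alpha$ and $\lambda_k$.

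\emph{Our Contribution:} We treat the three cases as three lower bounds on one inner product. The new step is in the smooth, non-strongly convex case. There the proof in \cite{sfpp} invokes cocoercivity, introduces multipliers containing square roots, and tests the minors of a $3\times3$ matrix. We instead evaluate $f$ at two auxiliary points, chosen so that the cross terms cancel. No quadratic form is left to test, and the constant improves.

The rates in the other two cases are known. In the non-smooth case our proof is the classical sum of two monotonicity inequalities. It dispenses with the matrices of \cite{sfpp}, but we do not claim to shorten the classical argument. The linear rate follows from the same lemma as the objective rate, so no theorem on cocoercive or reflected operators has to be quoted.

Section~\ref{sec:analysis} contains the entire convergence proof. Section~\ref{sec:lmi} checks that it covers all parameters admitted in \cite{sfpp}, and Section~\ref{sec:ex} shows that the new Lyapunov weight cannot be increased.

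\section{Preliminaries}

Norms are Euclidean. We write $\mathcal F(0,\infty)$ for the closed, proper, convex functions on $\R^d$. For such a function, $u\in\partial f(y)$ means that $f(\xi)\ge f(y)+u^\top(\xi-y)$ for all $\xi$. The proximal operator is characterized by
\begin{align}\label{eq:prox}
y=\prox_{\alpha f}(x)\iff x-y\in\alpha\,\partial f(y).
\end{align}
For $0\le m\le L<\infty$ and $L>0$, we write $f\in\mathcal F(m,L)$ if $f-\frac m2\|\cdot\|^2$ is convex and $f$ has an $L$-Lipschitz gradient. Integrating the gradient along a segment gives
\begin{align}\label{eq:descent}
f(\xi+h)\le f(\xi)+\nabla f(\xi)^\top h+\tfrac L2\|h\|^2 .
\end{align}
Throughout, $g\in\mathcal F(0,\infty)$. As in \cite{sfpp}, $x_\star$ is a fixed point of \eqref{eq:drs}, assumed to exist, and $y_\star=z_\star$ are its two proximal points. For positive weights $\theta_i$ and $k\ge1$ we put $\Theta_k=\sum_{i=0}^{k-1}\theta_i$.

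\section{Analysis of Douglas-Rachford Splitting via a Dissipation Identity}\label{sec:analysis}

\subsection{Centering at a Fixed Point}

By \eqref{eq:prox}, the vector $s=x_\star-y_\star$ satisfies $s\in\alpha\partial f(y_\star)$ and $-s\in\alpha\partial g(y_\star)$. We subtract the corresponding tangents, a standard normalization used also in \cite[Sec.~2.1]{lh}:
\begin{align*}
\hat f(\xi)&=\alpha[f(y_\star+\xi)-f(y_\star)]-s^\top\xi,\\
\hat g(\xi)&=\alpha[g(y_\star+\xi)-g(y_\star)]+s^\top\xi .
\end{align*}
Both functions are convex and nonnegative, and both vanish at $0$. Fix $k$, write $x=x_k-x_\star$, $y=y_k-y_\star$, $z=z_k-z_\star$, and set
\begin{align}\label{eq:uvr}
u=x-y,\quad v=2y-x-z,\quad r=y-z=u+v .
\end{align}
Then $x_{k+1}-x_\star=x-\lambda_kr$ and
\begin{align}\label{eq:gap}
\hat f(z)+\hat g(z)=\alpha[F(z_k)-F(z_\star)].
\end{align}
By \eqref{eq:prox}, $u\in\partial\hat f(y)$ and $v\in\partial\hat g(z)$. The subgradient inequalities with $\xi=0$ give
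\begin{align}\label{eq:sub}
u^\top y\ge\hat f(y)\ge0,\qquad v^\top z\ge\hat g(z)\ge0 .
\end{align}

\subsection{The Dissipation Identity}

The next identity is classical; compare \cite[Lem.~2.1]{bm}.

\begin{lemma}\label{lem:id}
For vectors related by \eqref{eq:uvr} and any $\lambda\in\R$,
\begin{align}
D(\lambda)&:=\|x\|^2-\|x-\lambda r\|^2\nonumber\\
&\phantom{:}=\lambda(2-\lambda)\|r\|^2+2\lambda(u^\top y+v^\top z).\label{eq:id}
\end{align}
\end{lemma}
\begin{IEEEproof}
Expand the square and use $u^\top y+v^\top z=(u+z)^\top r=(x-r)^\top r$.
\end{IEEEproof}

At step $k$, the quantity $D(\lambda_k)$ is the decrease of $\|x_k-x_\star\|^2$. If it is at least $\theta_ka_k$ at every step, then summation gives
\begin{align}\label{eq:tele}
\Theta_k\min_{0\le i<k}a_i\le\sum_{i=0}^{k-1}\theta_ia_i\le\|x_0-x_\star\|^2 .
\end{align}

\subsection{Convergence Rates}

\subsubsection{Case 1: Convex $f$}

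The subgradients of $f$ at $y_k$ and of $g$ at $z_k$ selected by \eqref{eq:prox} add up to $(y_k-z_k)/\alpha$. Following \cite{sfpp}, we denote this sum by $\partial f(y_k)+\partial g(z_k)$.

\begin{theorem}\label{thm:1}
Let $f\in\mathcal F(0,\infty)$ and $0<\theta_k\le\alpha^2\lambda_k(2-\lambda_k)$ for all $k$. Then
\begin{align}\label{eq:rate1}
\min_{0\le i<k}\|\partial f(y_i)+\partial g(z_i)\|^2\le\frac{\|x_0-x_\star\|^2}{\Theta_k}.
\end{align}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:sub} and \eqref{eq:id}, $D(\lambda_k)\ge\theta_k\|r/\alpha\|^2$. Apply \eqref{eq:tele}.
\end{IEEEproof}

\subsubsection{Case 2: Convex and smooth $f$}

We use the following bound. Optimizing it over $h$ would give the usual gradient inequalities for smooth convex functions \cite[Thm.~2.1.5]{nesterov}. The simplification comes from leaving $h$ free.

\begin{lemma}\label{lem:two}
Let $\varphi$ be convex and differentiable, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$, and let it satisfy \eqref{eq:descent} with a constant $\ell\ge0$ in place of $L$. Fix $y$, and put $p=\nabla\varphi(y)$ and $E(h)=p^\top h+\frac\ell2\|h\|^2$. Then, for every $h$,
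\begin{align}\label{eq:two}
-E(h)\le\varphi(y)\le p^\top y+E(h).
\end{align}
\end{lemma}
\begin{IEEEproof}
Convexity and \eqref{eq:descent} give $0\le\varphi(y+h)\le\varphi(y)+E(h)$ and $\varphi(y)-p^\top(y+h)\le\varphi(-h)\le\frac\ell2\|h\|^2$.
\end{IEEEproof}

\begin{theorem}\label{thm:2}
Let $f\in\mathcal F(0,L)$. For $0<\lambda<2$ define
\begin{align}\label{eq:thetastar}
\theta_\star(\lambda)=\min\left\{2\alpha\lambda,\ \frac{4\alpha\lambda(2-\lambda)}{2-\lambda+2\alpha L}\right\}.
\end{align}
If $0<\lambda_k<2$ and $0<\theta_k\le\theta_\star(\lambda_k)$ for all $k$, then
\begin{align}\label{eq:rate2}
\min_{0\le i<k}[F(z_i)-F(z_\star)]\le\frac{\|x_0-x_\star\|^2}{\Theta_k}.
\end{align}
\end{theorem}
\begin{IEEEproof}
Put $\lambda=\lambda_k$, $\ell=\alpha L$ and $c=\min\{1,\frac{2-\lambda}{2\ell}\}$. Take $\varphi=\hat f$ in Lemma~\ref{lem:two}, so that $p=u$. We apply \eqref{eq:descent} to $z=y-r$, and then both sides of \eqref{eq:two} with $h=cr$:
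\begin{align*}
2c\hat f(z)&\le(1+c)\hat f(y)-(1-c)\hat f(y)+2cE(-r)\\
&\le(1+c)u^\top y+2E(cr)+2cE(-r)\\
&=(1+c)\left(u^\top y+c\ell\|r\|^2\right).
\end{align*}
Since $2-\lambda\ge2c\ell$ and $2c/(1+c)\le1$, relations \eqref{eq:sub} and \eqref{eq:id} now give
\begin{align*}
D(\lambda)&\ge2\lambda\left(c\ell\|r\|^2+u^\top y+\hat g(z)\right)\\
&\ge\frac{4\lambda c}{1+c}\left(\hat f(z)+\hat g(z)\right).
\end{align*}
By \eqref{eq:gap}, the last expression equals $\theta_\star(\lambda)[F(z_k)-F(z_\star)]$, which is nonnegative. Apply \eqref{eq:tele}.
\end{IEEEproof}

For constant $\lambda_k\in(0,2)$, the weights in Theorems~\ref{thm:1} and~\ref{thm:2} can be taken constant, and both bounds are $O(1/k)$.

\subsubsection{Case 3: Strongly convex and smooth $f$}

We recover the factor of \cite[Thm.~2]{gb}. The proof widens $[\alpha m,\alpha L]$ to an interval with reciprocal endpoints, as in \cite[App.~C]{mah}, and subtracts a quadratic, as in \cite[Thm.~2.1.12]{nesterov}.

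\begin{theorem}\label{thm:3}
Let $f\in\mathcal F(m,L)$ with $m>0$. Put $\kappa=\max\{\alpha L,1/(\alpha m)\}\ge1$ and
\begin{align*}
\delta=\frac{\kappa-1}{\kappa+1},\qquad
\rho_\star(\lambda)=\left|1-\frac\lambda2\right|+\frac\lambda2\,\delta .
\end{align*}
If $\rho\ge\rho_\star(\lambda_k)$ for all $k$, then
\begin{align}\label{eq:rate3}
\|x_k-x_\star\|^2\le\rho^{2k}\|x_0-x_\star\|^2 .
\end{align}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:two} applies to $\varphi=\hat f-\frac1{2\kappa}\|\cdot\|^2$, with $\ell=\kappa-1/\kappa$ and $p=u-y/\kappa$. For $h=-p/\ell$, the outer terms of \eqref{eq:two} give $\|p\|^2\le\ell\,p^\top y$. This also holds if $\ell=0$, since then $\varphi=0$. Expanding gives $\|u\|^2+\|y\|^2\le(\kappa+1/\kappa)u^\top y$. As $x=y+u$, it follows that
\begin{align*}
4u^\top y\ge\frac{4\kappa}{(\kappa+1)^2}\|x\|^2=(1-\delta^2)\|x\|^2 .
\end{align*}
Hence \eqref{eq:sub} and \eqref{eq:id} with $\lambda=2$ yield $\|x-2r\|\le\delta\|x\|$. Finally, $x-\lambda_kr=(1-\frac{\lambda_k}2)x+\frac{\lambda_k}2(x-2r)$ has norm at most $\rho_\star(\lambda_k)\|x\|$, and \eqref{eq:rate3} follows by induction.
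\end{IEEEproof}

\section{Recovering the Certificates and Optimizing the Relaxation Parameter}\label{sec:lmi}

The hypotheses in \cite{sfpp} are matrix inequalities, so we check that they imply ours. Each has the form $M\otimes I_d\preceq0$ for a symmetric $3\times3$ matrix $M$, which we record by its quadratic form. In this section $x,y,z$ are free real variables, and $u,v,r,D$ are still given by \eqref{eq:uvr} and \eqref{eq:id}. For multipliers $\sigma_1,\sigma_2\ge0$, let
\begin{align*}
S=\sigma_1\frac{(u-\alpha my)(\alpha Ly-u)}{m+L}+\sigma_2\,\alpha vz .
\end{align*}
In Case 1 the fraction is read as $\alpha uy$, and in Case 2 we have $m=0$. The matrices in \cite[Thms.~1--3]{sfpp} have the forms
\begin{align*}
N_1&=-D(\lambda)+\theta r^2/\alpha^2+S,\\
N_2&=-D(\lambda)+\theta\left(Lr^2/2+zr/\alpha\right)+S,\\
N_3&=(x-\lambda r)^2-\rho^2x^2+S.
\end{align*}

\begin{theorem}\label{thm:4}
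Let $\alpha,\lambda,\theta,\rho>0$. Call $N_j$ feasible if $N_j\le0$ on $\R^3$ for some $\sigma_1,\sigma_2\ge0$.
\begin{enumerate}
\item $N_1$ is feasible if and only if $\theta\le\alpha^2\lambda(2-\lambda)$. One may take $\sigma_1=\sigma_2=2\lambda/\alpha$.
\item Put $t=(2-\lambda)/(\alpha L)$. Then $N_2$ is feasible if and only if $\lambda<2$ and
\begin{align}\label{eq:old}
\theta\le2\alpha\lambda\left(1+t-\sqrt{1+t^2}\right).
\end{align}
In that case $\sigma_1=\sigma_2=2\lambda/\alpha-\theta/\alpha^2$ and $\theta<\theta_\star(\lambda)$.
\item If $N_3$ is feasible, then $\rho\ge\rho_\star(\lambda)$.
\end{enumerate}
In particular, feasibility at every step implies \eqref{eq:rate1}, \eqref{eq:rate2} and \eqref{eq:rate3} in the respective cases.
\end{theorem}

The last sentence is \cite[Thms.~1--3]{sfpp}, with $\lambda,\theta,\sigma_1,\sigma_2$ allowed to vary with $k$. The largest weights in parts 1 and 2, with their multipliers, are those of \cite[Thms.~4, 5]{sfpp}.

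\begin{IEEEproof}
\emph{Case 1.} At $(x,y,z)=(1,1,0)$ we have $S=0$ and $N_1=\theta/\alpha^2-\lambda(2-\lambda)$. Conversely, \eqref{eq:id} shows that the stated multipliers give $N_1=[\theta/\alpha^2-\lambda(2-\lambda)]r^2$.

\emph{Case 2.} Write $\ell=\alpha L$ and $\theta=2\alpha\lambda w$, and use $(z,u,r)$ as coordinates. Then $N_2$ is affine in $z$, with slope
\begin{align*}
\alpha(\sigma_1-\sigma_2)u+[\alpha\sigma_2-2\lambda(1-w)]r .
\end{align*}
Thus $N_2\le0$ forces $\sigma_1=\sigma_2=2\lambda(1-w)/\alpha$. With these values,
\begin{align*}
-N_2/\lambda=2(1-w)u^2/\ell+2wur+\ell(t-w)r^2 .
\end{align*}
Since $w>0$, feasibility is equivalent to
\begin{align*}
w<\min\{1,t\},\qquad w^2\le2(1-w)(t-w).
\end{align*}
In particular it requires $t>0$. The quadratic $2(1-w)(t-w)-w^2$ is then positive at $0$ and negative at $\min\{1,t\}$, and its smaller root is $1+t-\sqrt{1+t^2}$. This proves the criterion \eqref{eq:old}. Feasibility also gives $w^2<(2-w)(t-w)$, that is, $w<2t/(2+t)$. Together with $w<1$, this says $\theta<\theta_\star(\lambda)$.

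\emph{Case 3.} We use the extremal examples of \cite[Sec.~3.2]{gb} as test vectors. Choose $\mu\in\{m,L\}$ with $\alpha\mu\in\{\kappa,1/\kappa\}$. Take $y=1$, $x=1+\alpha\mu$, and either $z=0$ or $z=1-\alpha\mu$. In both cases $S=0$, and the two values of $r/x$ are $(1\pm\delta)/2$. So $N_3\le0$ gives $\rho\ge|1-\lambda/2\pm\lambda\delta/2|$ for both signs, which is $\rho\ge\rho_\star(\lambda)$.

The final assertion now follows from Theorems~\ref{thm:1}--\ref{thm:3}.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
Let $\lambda_k=1$ and $\ell=\alpha L\ge1$. The weights in \eqref{eq:rate2} obtained from \cite[proof of Cor.~7]{lh}, \cite[Thm.~3.1]{dy}, \cite[Thm.~5]{sfpp} and Theorem~\ref{thm:2} are, in that order,
\begin{align*}
\frac{\alpha}{\ell}\le\frac{2\alpha}{1+\ell}<\frac{4\alpha}{1+\ell+\sqrt{1+\ell^2}}<\frac{4\alpha}{1+2\ell}.
\end{align*}
\end{remark}

\begin{remark}
In \cite{sfpp} the relaxation parameter for Case 2 is tuned by a Taylor approximation. The weight \eqref{eq:thetastar} can be maximized exactly. Put $b=2-\lambda$ and $\ell=\alpha L$. For $b\ge2\ell$ the weight decreases in $b$, and for $b<2\ell$ its derivative has the sign of $4\ell-4\ell b-b^2$. The maximum is therefore attained at
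\begin{align*}
\lambda=2-2\min\left\{\ell,\ \sqrt{\ell^2+\ell}-\ell\right\}.
\end{align*}
\end{remark}

\section{Worst-Case Examples}\label{sec:ex}

The Lyapunov function used for Case 2 in \cite{sfpp} is
\begin{align*}
V_k=\|x_k-x_\star\|^2+\sum_{i=0}^{k-1}\theta_i[F(z_i)-F(z_\star)].
\end{align*}
The proof of Theorem~\ref{thm:2} shows that $V_{k+1}\le V_k$ when $\theta_k\le\theta_\star(\lambda_k)$. Two examples show that no larger weight works for the whole class. By scaling we may take $\alpha=1$. In both, $x_\star=z_\star=0$ and $F(0)=0$.

First take $f=0$ and $g=|\cdot|$ on $\R$, with $x>1$. Then $y=x$ and $z=x-1$, so
\begin{align*}
\frac{D(\lambda)}{F(z)}=\frac{2\lambda x-\lambda^2}{x-1}\to2\lambda\qquad(x\to\infty).
\end{align*}

Next take $f(\xi)=L\xi_1^2/2$ on $\R^2$, and let $g$ be the indicator function of the line $\xi_1=\varepsilon\xi_2$, where $\varepsilon>0$. With $c=(2-\lambda)/(2L)$, set
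\begin{gather*}
z=(1+c)(1,1/\varepsilon),\qquad u=(Lc,0),\\
v=(1+Lc)(-1,\varepsilon),\qquad y=z+u+v .
\end{gather*}
Then $u=\nabla f(y)$ and $v\in\partial g(z)$, so $y$ and $z$ are the proximal points generated from $x=y+u$. We have $u^\top y=Lc^2$, $v^\top z=0$ and $F(z)=L(1+c)^2/2$, while $\|r\|\to1$ as $\varepsilon\to0$. By \eqref{eq:id},
\begin{align*}
\frac{D(\lambda)}{F(z)}\to\frac{4\lambda c}{1+c}=\frac{4\lambda(2-\lambda)}{2-\lambda+2L}.
\end{align*}
The two limits are the two terms of \eqref{eq:thetastar}. This sharpness concerns the one-step decrease of $V_k$ only. Other potentials can give better $k$-step constants, as in \cite{lh}.

\section{Conclusion}

The three rates of \cite{sfpp} follow from the identity \eqref{eq:id} and the two-sided bound \eqref{eq:two}, for every choice of parameters that their matrix inequalities admit. Taking the free vector in \eqref{eq:two} along the residual gives the objective rate, with the largest weight their Lyapunov function permits. Taking it along a gradient gives the linear rate.

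\end{document}
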